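\documentclass[authoryear,preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\def\Bias{\operatorname{Bias}}
\def\MAD{\operatorname{MAD}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\esssup{\operatorname*{ess\,sup}}
\def\Rb{{\mathbb R}}
\def\Ec{{\mathcal E}}
\def\eps{\varepsilon}
\def\om{\omega}
\def\wh{\widehat}

\begin{document}

\begin{frontmatter}

\title{The Cram\'er-Rao bound for the mean absolute deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the Cram\'er-Rao inequality, negligible bias rules out a small variance at every single parameter. We ask for the corresponding bound on the mean absolute deviation (MAD). For $n$ observations from a smooth one-parameter model with bounded score, the known inequalities give the order $1/n$. We show that the sharp bound is $\sqrt{2/(\pi nJ)}$, where $J$ is the maximal observed information. It exceeds the Fisher information unless Efron's curvature vanishes. The bound applies to estimators whose MAD is $O(n^{-1/2})$ at neighbouring parameters. For unbiased estimators, this side condition can be dropped if the log-likelihood is Gevrey smooth of order below two, and this threshold is optimal. Indeed, for $\alpha$-stable errors, the smallest MAD of an unbiased location estimator at a given point has order $n^{-1/2}$ if $\alpha\geq 1/2$ and $n^{\alpha-1}$ if $\alpha<1/2$. For Huber's least favourable density the order is $\log n/n$. For Student, logistic and Laplace errors we find the exact finite-sample value.
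\end{abstract}

\end{frontmatter}

\section{Motivation}

Lower bounds on the stochastic error of estimators with small bias come in two strengths. Some state that the error is large for at least one parameter. Others, such as the Cram\'er-Rao inequality, state that it is large at any prescribed parameter, and thereby exclude superefficiency. For the variance, \cite{DSHa} obtains bounds of both kinds. For the mean absolute deviation, \cite{DSHb} proves a rate-optimal bound of the first kind. That article also observes that its inequalities improve for nearby distributions only if the likelihood ratio is uniformly close to one.

This observation suggests a basic question. How small can the mean absolute deviation of an unbiased, or nearly unbiased, estimator be at a given parameter? For $n$ independent observations there are two obvious guesses. The uniform distance between the likelihood ratio and one points to the order $1/n$. Efficiency theory points to $\sqrt{2/(\pi nI)}$, with $I$ the Fisher information.

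In general, both guesses are wrong. Theorem \ref{thm.regular} shows that $I$ has to be replaced by the largest observed information that a sample can have. For exactly unbiased estimators, even the rate depends on the model. Theorems \ref{thm.unbiased} and \ref{thm.location} exhibit a phase transition that takes place within the class of infinitely differentiable likelihoods with finite Fisher information.

\section{Summary of previous work on Cram\'er-Rao type bounds for absolute moments}

Let $X_1,\dots,X_n$ be independent with distribution $P_\theta$, where $\theta\in\Theta\subseteq\Rb$ and $[-r,r]\subseteq\Theta$ for some $r>0$. The prescribed parameter is $\theta=0$. We write $P_\theta$ and $E_\theta$ also for the law of the sample and its expectation. Estimators are assumed to be integrable under every $P_\theta$. Set $\Bias_\theta(T):=E_\theta[T]-\theta$, $\MAD_\theta(T):=E_\theta|T-E_\theta[T]|$ and, with $\inf\emptyset=\infty$,
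\[
 M_n:=\inf\big\{\MAD_0(T): E_\theta[T]=\theta \text{ for all } \theta\in\Theta\big\}.
\]
The closest earlier result is the following pair of change of expectation inequalities.

\begin{lemma}[Lemmas 3.1 and 3.2 in \cite{DSHb}]
If $P,Q$ have densities $p,q$ and Hellinger affinity $\varrho=\int\sqrt{pq}$, then
\[
 \Big(\frac{\varrho^2}5\vee\frac{\varrho}{\|\frac{p-q}{p\wedge q}\|_{L^\infty}}\Big)\big|E_P[X]-E_Q[X]\big|
 \leq E_P\big|X-E_P[X]\big|\vee E_Q\big|X-E_Q[X]\big|.
\]
\end{lemma}

For two parameters at distance $n^{-1/2}$ in a regular model, this shows that the larger of the two MADs is $\gtrsim n^{-1/2}$. To isolate $\MAD_0$, the two parameters have to merge. If the log-likelihood of one observation is $A$-Lipschitz in $\theta$, every unbiased $T$ satisfies $|\theta|=|E_\theta[T]-E_0[T]|\leq (e^{nA|\theta|}-1)E_0|T|$. Letting $\theta\to0$ gives
\begin{equation}\label{eq.barankin}
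 M_n\geq \frac1{nA}.
\end{equation}
This is the endpoint of the inequalities of \cite{Barankin} and \cite{Vajda}, see also \cite{Bercher}. They bound the $L^p$-norm of the error from below by the reciprocal $L^{p/(p-1)}$-norm of the score of the sample. For bounded scores, the resulting order is $n^{-1/2}$ for every $p>1$, but only $1/n$ for $p=1$.

The benchmark $\sqrt{2/(\pi nI)}$ is known to be valid in two related problems. It bounds the maximal absolute risk over shrinking neighbourhoods \citep{Hajek}. It also holds at a fixed parameter for median unbiased estimators, since these cannot be superefficient \citep{Pfanzagl}. Neither result applies to $M_n$. Apart from complete families, where the Lehmann-Scheff\'e theorem settles the problem, we know of no earlier result that determines $M_n$ or its order in smooth models.

\section{Lower bounds for the MAD at a fixed parameter}

Assume that the $P_\theta$ are equivalent and let $\ell(\theta,x):=\log (dP_\theta/dP_0)(x)$ for a single observation $x$. We use the following conditions, where $|\theta|\leq r$ and the constant $A$ does not depend on $x$ or $\theta$.
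\begin{itemize}[leftmargin=3.5em]
 \item[$(S_k)$] The functions $\ell,\partial_\theta\ell,\dots,\partial_\theta^{k-1}\ell$ are $A$-Lipschitz in $\theta$.
 \item[$(G_\alpha)$] For all $k\geq1$, $|\partial_\theta^k\ell(\theta,x)|\leq A^k(k!)^{1/\alpha}$.
\end{itemize}
Here $0<\alpha\leq1$. Condition $(G_\alpha)$ is Gevrey smoothness of order $1/\alpha$, and $(G_1)$ is analyticity.

Denote the score by $a(x):=\partial_\theta\ell(0,x)$ and the observed information by $b(x):=-\partial^2_\theta\ell(0,x)$. Under $(S_3)$, we have $E_0[a]=0$ and $E_0[b]=E_0[a^2]=:I$. We always assume $I>0$ and define the \emph{maximal observed information}
\begin{equation}\label{eq.J}
 J:=\inf_{\lambda\in\Rb}\ \esssup_x\big(b(x)-\lambda a(x)\big).
\end{equation}
The next lemma explains the name. Asymptotically, $nJ$ is the largest observed information among all samples for which $0$ solves the likelihood equation.

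\begin{lemma}\label{lem.J}
Assume $(S_3)$ and let $K\subset\Rb^2$ be the support of the law of $(a,b)$ under $P_0$. The infimum in \eqref{eq.J} is attained and $J=\max\{v:(0,v)\in\operatorname{conv}K\}$. Moreover, $J\geq I$, with equality if and only if $b-I$ is almost surely a multiple of $a$, that is, if and only if the statistical curvature of \cite{Efron} vanishes at $0$.
\end{lemma}

\begin{proof}
The set $K$ is compact. The function $u\mapsto\max\{v:(u,v)\in\operatorname{conv}K\}$ is concave, and $0$ is an interior point of its domain because $a$ takes both signs. Let $J'$ be its value at $0$. Then $\max_{(u,v)\in K}(v-\lambda u)\geq J'$ for all $\lambda$, with equality if $\lambda$ is the slope of a supporting line at $0$. Hence $J=J'$. The last assertion follows from $E_0[b-\lambda a]=I$.
\end{proof}

Fix a minimizer $\lambda$ in \eqref{eq.J} and set
\[
 \Delta_n:=\frac1{\sqrt n}\sum_{i=1}^na(X_i),\qquad
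 V_n:=\frac1n\sum_{i=1}^n(b-\lambda a)(X_i),\qquad
 z_n(\zeta):=\frac\zeta{\sqrt n}+\frac{\lambda\zeta^2}{2n}.
\]
The $V_n$ are uniformly bounded and $V_n\leq J$ almost surely. Uniformly over all samples and over bounded sets of complex $\zeta$,
\begin{equation}\label{eq.expansion}
 z_n(\zeta)\sum_{i=1}^n a(X_i)-\frac{z_n(\zeta)^2}2\sum_{i=1}^n b(X_i)=\zeta\Delta_n-\frac{\zeta^2}2V_n+O(n^{-1/2}).
\end{equation}
The inequality \eqref{eq.barankin} is weak because $\Delta_n$ can be of order $\sqrt n$. For imaginary $\zeta$, however, $\Delta_n$ only affects the phase of the likelihood ratio. We therefore apply a change of expectation to an imaginary parameter.

\begin{lemma}\label{lem.imaginary}
If integrable random variables $Y_n$ satisfy $E_0[Y_n\exp(iu\Delta_n+u^2V_n/2)]\to iu$ for all $u\in\Rb$, then $\liminf_nE_0|Y_n|\geq\sqrt{2/(\pi J)}$.
\end{lemma}

\begin{proof}
Let $Z\sim\mathcal N(0,1)$ be independent of everything else and put $\Delta_n':=\Delta_n+\sqrt{J-V_n}\,Z$. Integrating out $Z$,
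\[
 E_0\big[Y_ne^{iu\Delta_n'}\big]=e^{-u^2J/2}E_0\big[Y_ne^{iu\Delta_n+u^2V_n/2}\big]
 \to iue^{-u^2J/2}=J^{-1/2}E\big[Ze^{iu\sqrt JZ}\big].
\]
By linearity, $\liminf_nE_0|Y_n|\geq J^{-1/2}E[Zg(\sqrt JZ)]$ for every real trigonometric polynomial $g$, of any period, with $|g|\leq1$. Take for $g$ the Fej\'er means of $x\mapsto\operatorname{sign}(\sin(x/L))$. Let first their degree and then $L$ tend to infinity. By dominated convergence, the right hand side tends to $J^{-1/2}E|Z|=\sqrt{2/(\pi J)}$.
\end{proof}

\begin{thm}\label{thm.regular}
Assume $(S_3)$. If the estimators $T_n$ satisfy, for every $H>0$,
\begin{equation}\label{eq.regular}
 \sup_{|\theta|\leq H/\sqrt n}|\Bias_\theta(T_n)|=o(n^{-1/2}),\qquad
 \sup_{|\theta|\leq H/\sqrt n}\MAD_\theta(T_n)=O(n^{-1/2}),
\end{equation}
then
\begin{equation}\label{eq.CR}
 \liminf_{n\to\infty}\sqrt n\,\MAD_0(T_n)\geq\sqrt{\frac2{\pi J}}.
\end{equation}
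There are estimators satisfying \eqref{eq.regular} for which $\sqrt n\MAD_0(T_n)\to\sqrt{2/(\pi J)}$.
\end{thm}

Under \eqref{eq.regular}, the Hammersley-Chapman-Robbins inequality forces the variance at $0$ to be at least $(1+o(1))/(nI)$. In contrast, by Lemma \ref{lem.J}, these conditions exclude superefficiency in MAD exactly at the parameters where the model has zero curvature.

\begin{proof}[Proof of Theorem \ref{thm.regular}]
Let $Y_n:=\sqrt nT_n$ and consider the entire functions $F_n(\zeta):=E_0[Y_n\exp(\zeta\Delta_n-\zeta^2V_n/2)]$. For bounded real $h$, Taylor's formula and \eqref{eq.expansion} show that the log-likelihood ratio of the sample at $z_n(h)$ is $h\Delta_n-h^2V_n/2+O(n^{-1/2})$. Since the $V_n$ are uniformly bounded, \eqref{eq.regular} gives $|F_n(\zeta)|\lesssim E_{z_n(\Re\zeta)}|Y_n|=O(1)$, locally uniformly in $\zeta$. It also gives $F_n(h)=E_{z_n(h)}[Y_n]+o(1)\to h$ for real $h$. By Vitali's theorem, $F_n(\zeta)\to\zeta$ for all complex $\zeta$. As $|\MAD_0(T_n)-E_0|T_n||\leq|\Bias_0(T_n)|$, Lemma \ref{lem.imaginary} yields \eqref{eq.CR}.

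To attain the bound, we put all the weight on samples with maximal observed information. Let $m:=\lfloor n^{3/4}\rfloor$. By Lemma \ref{lem.J}, $(0,J)$ is a finite convex combination of points in $K$. Rounding the weights, we find $y_1,\dots,y_{n-m}\in K$ with sum $(0,(n-m)J)+O(1)$. Fix also $y_+,y_-\in K$ with first coordinates $a_+>0>a_-$. For $j=0,\dots,m$, extend the list $y_1,\dots,y_{n-m}$ by $j$ copies of $y_+$ followed by $m-j$ copies of $y_-$. Let $\Ec_j$ be the event that, for every $i$, the point $(a,b)(X_i)$ is within distance $1/n$ of the $i$-th entry of this list. These events have positive probability and are disjoint for large $n$.

On $\Ec_j$, the log-likelihood ratio at $h/\sqrt n$ is
\[
 h\delta_j-\frac{h^2J}2+o(1),\qquad \delta_j:=\frac{ja_++(m-j)a_-}{\sqrt n},
\]
uniformly in $j$ and $|h|\leq H$. The $\delta_j$ form a grid with mesh $\eta:=(a_+-a_-)/\sqrt n$ whose endpoints tend to $\pm\infty$. With $\gamma$ the $\mathcal N(0,J)$ density, define
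\[
 T_n:=\frac\eta{J\sqrt n}\sum_{j=0}^m\delta_j\gamma(\delta_j)\frac{\mathbf 1(\Ec_j)}{P_0(\Ec_j)}.
\]
Since $\gamma(\delta)e^{h\delta-h^2J/2}=\gamma(\delta-hJ)$, convergence of Riemann sums gives, uniformly in $|h|\leq H$,
\[
 \sqrt nE_{h/\sqrt n}[T_n]\to\int\frac\delta J\gamma(\delta-hJ)\,d\delta=h,\qquad
 \sqrt nE_{h/\sqrt n}|T_n|\to\int\frac{|\delta|}J\gamma(\delta-hJ)\,d\delta.
\]
This implies \eqref{eq.regular}. For $h=0$, the last integral equals $\sqrt{2/(\pi J)}$.
\end{proof}

The classical Cram\'er-Rao inequality needs no assumption on the stochastic error at other parameters. To remove the second condition in \eqref{eq.regular}, we replace Vitali's theorem by a quantitative inequality.

\begin{lemma}\label{lem.continuation}
Let $0<t\leq r$ and $\eps\leq1$. Let $\Lambda$ be a random polynomial with $|\Lambda(z)|\leq D$ for all complex $|z|\leq t$. Assume that, for all $\theta\in[-t,t]$, the log-likelihood ratio of the sample at $\theta$ differs from $\Lambda(\theta)$ by at most $\eps$, and $|\Bias_\theta(T)|\leq B$. If $E_0|T|\leq t$, then
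\[
 \big|E_0[Te^{\Lambda(z)}]-z\big|^2\leq2te^D\big(B+2\eps te^D\big)\qquad\text{for all complex } |z|\leq t/3.
\]
\end{lemma}

\begin{proof}
The function $F(z):=E_0[Te^{\Lambda(z)}]-z$ is continuous on the disc $|z|\leq t$, holomorphic in its interior, and bounded by $2te^D$. On $[-t,t]$, we have $|F|\leq B+2\eps te^D$, because $e^\eps-1\leq2\eps$. In the upper half disc, the harmonic measure of the diameter at a point with $|z|\leq t/3$ is
\[
 1-\frac2\pi\arg\frac{t+z}{t-z}=1-\frac2\pi\arctan\frac{2t\Im z}{t^2-|z|^2}\geq\frac12.
\]
The two-constants theorem, see \cite{Ransford}, now gives $|F(z)|^2\leq\sup_{[-t,t]}|F|\cdot\sup_{|w|\leq t}|F(w)|$. The lower half disc is treated in the same way.
\end{proof}

\begin{thm}\label{thm.unbiased}
Let $T_n$ be estimators and $B_n:=\sup_{|\theta|\leq r}|\Bias_\theta(T_n)|$.
\begin{enumerate}[(i)]
 \item If $(S_2)$ holds and $B_n\leq n^{-2}$, then $\MAD_0(T_n)\geq c\log n/n$ for all $n\geq N$.
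 \item If $(G_\alpha)$ holds with $\alpha\leq1/2$ and $B_n\leq e^{-n^\alpha}$, then $\MAD_0(T_n)\geq cn^{\alpha-1}$ for all $n\geq N$.
 \item If $(G_\alpha)$ holds with $\alpha>1/2$ and $B_n\leq e^{-n^\alpha}$, then \eqref{eq.CR} holds.
\end{enumerate}
The positive constants $c,N$ depend only on the model. In particular, the same lower bounds hold for $M_n$.
\end{thm}

By (i), the order $1/n$ in \eqref{eq.barankin} is never attained if the score is bounded and Lipschitz. The next section shows that none of the three bounds can be improved.

\begin{proof}[Proof of Theorem \ref{thm.unbiased}]
In each case $B_n$ is negligible, so it suffices to bound $E_0|T_n|$. We apply Lemma \ref{lem.continuation} with a radius $t$ that has the claimed order in (i) and (ii), and satisfies $\sqrt nt\to\infty$ in (iii). Thus only those $n$ with $E_0|T_n|\leq t$ need to be considered.

For (i), take $t=\log n/(8An)$, $\Lambda(z)=z\sum_ia(X_i)$, $D=\frac18\log n$ and $\eps=nAt^2/2$. The bound in Lemma \ref{lem.continuation} is $o(t^2)$. Since $|e^{\Lambda(it/3)}|=1$, we obtain $E_0|T_n|\geq t/3-o(t)$.

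For (ii) and (iii), we may assume $A\geq1/r$. Put $s:=1/\alpha$, $k:=\lceil n^\alpha\rceil$ and $t:=k^{1-s}/(16A)$. Then $t\asymp n^{\alpha-1}$ and $nAt\leq k/16$. Let $\Lambda(z)=\sum_{j=1}^{k-1}\Lambda_jz^j$ be the Taylor polynomial of the log-likelihood ratio of the sample. By $(G_\alpha)$, $|\Lambda_j|\leq nA^j(j!)^{s-1}$. Using $j!\leq q!\,k^{j-q}$ for $q\leq j\leq k$ and summing a geometric series,
\begin{equation}\label{eq.tail}
 \sum_{j=q}^{k-1}|\Lambda_jz^j|\leq2n(q!)^{s-1}(A|z|)^q\qquad\text{for } |z|\leq t,\ q=1,2,3.
\end{equation}
The case $q=1$ allows us to take $D=k/8$. On $[-t,t]$, the Taylor remainder is at most $n(At)^k(k!)^{s-1}\leq k16^{-k}\leq e^{-k}=:\eps$. Lemma \ref{lem.continuation} therefore gives
\begin{equation}\label{eq.continued}
 \sup_{|z|\leq t/3}\big|E_0[T_ne^{\Lambda(z)}]-z\big|=O(e^{-k/4}).
\end{equation}
If $\alpha\leq1/2$, then $nt^2=O(1)$. Since $\Lambda_1$ is real, \eqref{eq.tail} with $q=2$ shows $\Re\Lambda(it/3)=O(1)$. Choosing $z=it/3$ in \eqref{eq.continued} proves (ii).

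If $\alpha>1/2$, then $|z_n(iu)|\leq t/3$ for fixed $u\in\Rb$ and large $n$. By \eqref{eq.expansion} and \eqref{eq.tail} with $q=3$, we have $\Lambda(z_n(iu))=iu\Delta_n+u^2V_n/2+O(n^{-1/2})$. Along any subsequence on which $\sqrt nE_0|T_n|$ stays bounded, \eqref{eq.continued} thus verifies the assumption of Lemma \ref{lem.imaginary} for $Y_n=\sqrt nT_n$. This proves (iii).
\end{proof}

\section{Application to unbiased estimation in the location model}

In the location model, the observations have Lebesgue density $f(\cdot-\theta)$, where $f=e^{-\rho}>0$ is known and $\Theta=\Rb$. Then $\ell(\theta,x)=\rho(x)-\rho(x-\theta)$, $a=\rho'$ and $b=\rho''$. By translation, $M_n$ does not depend on the choice of the prescribed parameter. Denote the characteristic function of $f$ by $\varphi$.

\begin{thm}\label{thm.location}
Consider the location model.
\begin{enumerate}[(i)]
 \item If $(G_\alpha)$ holds for some $\alpha>1/2$ and $f$ is log-concave or a scale mixture of centred normal densities, then $\sqrt nM_n\to\sqrt{2/(\pi J)}$. For scale mixtures, $J=\rho''(0)$.
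 \item For symmetric stable errors, $\varphi(\om)=e^{-|\om|^\alpha}$, we have
 \[
  M_n\asymp n^{\alpha-1}\quad\text{if } 0<\alpha\leq\tfrac12,\qquad
  \sqrt nM_n\to\sqrt{\frac{2\,\Gamma(1/\alpha)}{\pi\,\Gamma(3/\alpha)}}\quad\text{if } \tfrac12<\alpha<2.
 \]
 \item For Huber's density, $\rho'(x)=(-\kappa)\vee(x\wedge\kappa)$ with $\kappa>0$, we have $M_n\asymp\log n/n$.
 \item For Student, logistic and Laplace errors, and every $n$ for which the numerator is finite,
 \[
  M_n=\frac{\int|x|f(x)^n\,dx}{\int f(x)^n\,dx}.
 \]
\end{enumerate}
\end{thm}

All these models have finite Fisher information, so the standard deviation of an unbiased estimator is at least $(nI)^{-1/2}$ at every parameter. For standard Cauchy errors, $I=1/2$, $J=2$ and
\[
 M_n=\frac{\Gamma(n-1)}{\sqrt\pi\,\Gamma(n-1/2)}\qquad\text{for all } n\geq2.
\]
Asymptotically, this is half the benchmark $\sqrt{2/(\pi nI)}$. For standard logistic errors, $I=1/3$ and $J=1/2$. For standard Laplace errors, the score has a jump and $M_n=1/n$. Parts (ii) and (iii) show that without enough smoothness, unbiasedness does not even enforce the rate $n^{-1/2}$. In particular, the second condition in \eqref{eq.regular} cannot be omitted from Theorem \ref{thm.regular}.

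The upper bounds come from two constructions. The first restricts the estimator of \cite{Pitman} to the most informative configurations. Conditioning on the configuration goes back to \cite{Fisher}, and its link with the observed information is the subject of \cite{EH}. Reweighting by an ancillary statistic is a familiar way to lower the variance at one point in mixture experiments such as that of \cite{Cox}.

\begin{lemma}\label{lem.pitman}
Let $\rho$ be Lipschitz and $\int|t|f(t)^n\,dt<\infty$. For $x\in\Rb^n$, let $q_x$ be the probability density proportional to $t\mapsto\prod_if(x_i-t)$. Denote its mean by $\mu(x)$ and set $\tau(x):=\int|t-\mu(x)|q_x(t)\,dt$. Then $M_n\leq\inf_x\tau(x)$.
\end{lemma}

\begin{proof}
As $\prod_if(x_i-t)\leq e^{A\sum_i|x_i|}f(-t)^n$, the function $\tau$ is finite and continuous. Let $X=(X_1,\dots,X_n)$. The law of $C:=(X_i-X_1)_{i\leq n}$ does not depend on $\theta$, and $\mu(X)=X_1+\mu(C)$, $\tau(X)=\tau(C)$. Given $C$, the variable $\theta-X_1$ has density $q_C$. Hence $\mu(X)-\theta$ has conditional mean zero and conditional first absolute moment $\tau(C)$. For $\tau_0>\inf_x\tau(x)$, the event $\Ec:=\{\tau(C)<\tau_0\}$ has positive probability. The estimator $T:=\mu(X)\mathbf 1(\Ec)/P_0(\Ec)$ is thus unbiased and $E_0|T|\leq\tau_0$.
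\end{proof}

The second construction approximates $\theta$ near zero by exponentials, which have non-negative unbiased estimators. The remaining bias is then removed by Fourier deconvolution, in the manner of \cite{SC}. To bypass zeros of $\varphi$, we deconvolve with two observations and define
\[
 d(\om):=\sup_{\xi\in\Rb}|\varphi(\xi)\varphi(\om-\xi)|\geq|\varphi(\om)|,\qquad
 \Psi(\eta):=\int\frac{e^{-\eta|\om|}}{d(\om)}\,d\om.
\]

\begin{lemma}\label{lem.deconv}
Assume that $\Psi(\eta)<\infty$ for all $\eta>0$ and that $\theta$ has an unbiased estimator for some sample size $n_0$. There is a constant $C=C(f)$ such that, for all $n\geq8n_0+4$ and all integers $1\leq k\leq n/1000$,
\[
 M_n\leq C\Big(\frac kn+e^{-k}\,\Psi\Big(\frac kn\Big)\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: deconvolution.} Let $h$ be real on $\Rb$ and holomorphic near the strip $|\Im z|\leq\eta$, with $|h(z)|\leq\eps/(1+|\Re z|^2)$ on this strip. By Fourier inversion and a shift of the contour, $h(\theta)=\int e^{i\om\theta}\wh h(\om)\,d\om$ with $|\wh h(\om)|\leq\frac\eps2e^{-\eta|\om|}$. Let $\xi=\xi(\om)$ be the first number in an enumeration of the rationals with $|\varphi(\xi)\varphi(\om-\xi)|\geq d(\om)/2$. Then
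\begin{equation}\label{eq.U}
 U_h:=\Re\int\wh h(\om)\frac{e^{i\xi X_1+i(\om-\xi)X_2}}{\varphi(\xi)\varphi(\om-\xi)}\,d\om
 \quad\text{satisfies}\quad E_\theta[U_h]=h(\theta),\quad|U_h|\leq\eps\Psi(\eta).
\end{equation}

\emph{Step 2: exponentials.} Let $\sigma(z):=\sigma_0z/(1+z^4)$. Choose $\sigma_0>0$ so small that $|\sigma(z)|\leq1/(1+|\Re z|^2)$ and $|\sigma'(z)|\leq1$ for $|\Im z|\leq1/2$, and that \eqref{eq.U} with $\eta=1/2$ gives $|U_h|\leq1$ for $h=e^{\pm\sigma}-1$. Then $1+U_h$ is a non-negative unbiased estimator of $e^{\pm\sigma(\theta)}$. Multiplying independent copies, we obtain for each integer $j$ a non-negative unbiased estimator $W_j$ of $e^{j\sigma(\theta)}$ that uses $2|j|$ observations. Since $\sigma(0)=0$, we have $E_0|W_j|=1$.

\emph{Step 3: an identity.} The Taylor coefficients of $\operatorname{arsinh}y=\sum_jc_jy^j$ satisfy $\sum_j|c_j|=\arcsin 1=\pi/2$. Therefore $p(w):=\sum_{j<k}c_j\sinh^jw$ is a linear combination of the $e^{jw}$, $|j|<k$, with coefficients of total absolute value at most $\pi/2$. The odd entire function $R(w):=w-p(w)$ vanishes to order at least $k$ at zero, and $|R(w)|\leq|w|+2e^{k|w|}$. Using this bound directly for $|w|\geq1$ and the maximum principle for $R(w)/w^k$ on the unit disc, we get
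\[
 |R(w)|\leq3(e|w|)^ke^{k|w|}\qquad\text{for all complex } w.
\]
Let $\Phi$ be the entire extension of the standard normal distribution function. Set $L:=250>e^{11/2}$ and $G(\zeta):=R(\zeta/L)e^{-k\zeta}\Phi(\sqrt k\zeta)$. Because $\Phi(z)+\Phi(-z)=1$,
\begin{equation}\label{eq.identity}
 w=p(w)+e^{kLw}G(Lw)-e^{-kLw}G(-Lw).
\end{equation}
Integrating along a horizontal line shows $|\Phi(x+iy)|\leq e^{y^2/2}\Phi(x)$. Moreover, $\Phi(x)\leq e^{-x^2/2}$ for $x\leq0$, and $|x|-x^2/2\leq2-|x|$. For $|\Im\zeta|\leq1$, it follows that $|e^{-k\zeta}\Phi(\sqrt k\zeta)|\leq e^{5k/2-k|\Re\zeta|}\leq e^{7k/2-k|\zeta|}$. Since $|\zeta|e^{-|\zeta|/2}\leq1\wedge|\zeta|$, we conclude that
\begin{equation}\label{eq.G}
 |G(\zeta)|\leq3\Big(\frac{e^{9/2}}L|\zeta|e^{-|\zeta|/2}\Big)^k\leq3e^{-k}|\zeta|\qquad\text{for } |\Im\zeta|\leq1.
\end{equation}

\emph{Step 4: the estimator.} Let $m:=\lfloor n/(4kL)\rfloor\geq1$ and $h_\pm(z):=G(\pm Lm\sigma(z))/m$. With $w=m\sigma(\theta)$, identity \eqref{eq.identity} becomes
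\[
 \sigma(\theta)=\frac{p(m\sigma(\theta))}m+e^{kLm\sigma(\theta)}h_+(\theta)-e^{-kLm\sigma(\theta)}h_-(\theta).
\]
If $|\Im z|\leq1/(Lm)$, then $|\Im(Lm\sigma(z))|\leq1$, and \eqref{eq.G} gives $|h_\pm(z)|\leq3Le^{-k}/(1+|\Re z|^2)$. Replace each exponential $e^{j\sigma(\theta)}$ on the right hand side by $W_j$, computed from the first $2kLm$ observations. Replace $h_\pm(\theta)$ by $U_{h_\pm}$, computed from the next two. This yields a bounded unbiased estimator $T'$ of $\sigma(\theta)$ with
\[
 E_0|T'|\leq\frac\pi{2m}+6Le^{-k}\Psi\Big(\frac1{Lm}\Big)\leq\frac{4\pi Lk}n+6Le^{-k}\Psi\Big(\frac kn\Big).
\]
At least $4n_0$ observations remain. Use them to form independent unbiased estimators $S_1,\dots,S_4$ of $\theta$. Then $T:=T'(1+S_1S_2S_3S_4)/\sigma_0$ is unbiased for $\theta$, and $E_0|T|\leq E_0|T'|\,(1+(E_0|S_1|)^4)/\sigma_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.location}]
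\emph{(i)} The lower bound is Theorem \ref{thm.unbiased}(iii). For the upper bound, we use Lemma \ref{lem.pitman}. It applies for $n\geq3$, since $f$ is unimodal and hence $f(t)=O(1/|t|)$.

Let $f$ be log-concave. Here $K$ is the closure of the range of $(\rho',\rho'')$. By Lemma \ref{lem.J}, there are $x\in\Rb^n$ with $\sum_i\rho'(x_i)=O(1)$ and $\sum_i\rho''(x_i)=nJ+O(1)$. The functions $h\mapsto\sum_i(\rho(x_i-h/\sqrt n)-\rho(x_i))$ converge locally uniformly to $Jh^2/2$. By convexity, they eventually exceed $J|h|/4$ for all $|h|\geq1$. Dominated convergence gives $\sqrt n\,\tau(x)\to\sqrt{2/(\pi J)}$.

Now let $f(x)=\int e^{-vx^2/2}\,d\Pi(v)$ for a measure $\Pi$ on $(0,\infty)$. Then $\rho'(x)/x$ is the mean of $v$ under the probability measure proportional to $e^{-vx^2/2}d\Pi(v)$, and so it is non-increasing in $|x|$. Thus $\rho''(x)\leq\rho'(x)/x\leq\rho''(0)$. Since $(0,\rho''(0))\in K$, we get $J=\rho''(0)$. As $f$ is strictly decreasing in $|x|$, Laplace's method gives $\sqrt n\,\tau(0)\to\sqrt{2/(\pi J)}$.

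\emph{(ii)} Symmetric stable densities are normal scale mixtures and satisfy $f(x)\gtrsim(1+|x|)^{-1-\alpha}$, see \cite{Zolotarev}. We verify $(G_{\alpha\wedge1})$. Put $s:=1/(\alpha\wedge1)$, and let $j=2$ if $\alpha\leq1$ and $j=3$ otherwise. Below, $C$ denotes constants depending only on $\alpha$.

For $k\geq1$, the derivatives of $\om^ke^{-|\om|^\alpha}$ of order less than $j$ are continuous. Up to signs, the $j$-th derivative is a combination of the functions $|\om|^{k-j+q\alpha}e^{-|\om|^\alpha}$, $q=0,\dots,j$, with coefficients bounded by $Ck^j$. The term $q=0$ is absent if $k<j$. All exponents therefore exceed $-1$, and by Stirling's formula the $L^1$-norm of this derivative is at most $C^k(k!)^{1/\alpha}$. The same bound holds for the $L^1$-norm of $\om^ke^{-|\om|^\alpha}$. Since $j\geq1+\alpha$, Fourier inversion gives
\[
 |f^{(k)}(x)|\leq C^k(k!)^s(1+|x|)^{-j}\qquad\text{and hence}\qquad|f^{(k)}(x)|\leq C^k(k!)^sf(x).
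\]
The $k$-th Taylor coefficient of $z\mapsto f(x+z)/f(x)$ is thus bounded by $C^k(k!)^{s-1}$. Insert this formal series into the series of the logarithm. There are $2^{k-1}$ compositions $k=k_1+\dots+k_q$, and $k_1!\cdots k_q!\leq k!$. Hence $|\rho^{(k)}(x)|\leq(2C)^k(k!)^s$, which is $(G_{\alpha\wedge1})$.

For $\alpha>1/2$, the claim now follows from (i), since $\rho''(0)=\int\om^2\varphi(\om)\,d\om/\int\varphi(\om)\,d\om=\Gamma(3/\alpha)/\Gamma(1/\alpha)$. For $\alpha\leq1/2$, the lower bound is Theorem \ref{thm.unbiased}(ii). The median of a sufficiently large sample of odd size is integrable and unbiased, so Lemma \ref{lem.deconv} applies. From $|\om|^\alpha\leq\eta|\om|/2+C_0\eta^{-\alpha/(1-\alpha)}$, with $C_0=C_0(\alpha)$, we get $\Psi(\eta)\leq4\eta^{-1}\exp(C_0\eta^{-\alpha/(1-\alpha)})$. For $k=\lceil(C_0+1)n^\alpha\rceil$, this gives $e^{-k}\Psi(k/n)\leq4ne^{-n^\alpha}$. Therefore $M_n\lesssim n^{\alpha-1}$.

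\emph{(iii)} Condition $(S_2)$ holds, so the lower bound is Theorem \ref{thm.unbiased}(i). The function $f'$ is absolutely continuous, and $\kappa^2f(x)-f''(x)=(\kappa^2+1-x^2)f(x)\mathbf 1(|x|<\kappa)$ almost everywhere. Taking Fourier transforms and integrating by parts,
\[
 \varphi(\om)=2f(\kappa)\frac{\sin(\kappa\om)}{\om^3}+O(\om^{-4})\qquad\text{as } |\om|\to\infty.
\]
Fix $\delta\in(0,\pi/\kappa)$ with $\varphi(\delta)\neq0$. Choosing $\xi\in\{0,\delta\}$ shows $d(\om)\gtrsim|\om|^{-3}$ for large $|\om|$. Since $\varphi$ is real analytic, its zeros are isolated and $d$ is positive. Being lower semicontinuous, $d$ is bounded away from zero on compact sets. Hence $\Psi(\eta)\lesssim\eta^{-4}$ for $\eta\leq1$. Lemma \ref{lem.deconv} with $n_0=1$ and $k=\lceil5\log n\rceil$ gives the upper bound.

\emph{(iv)} Let $g:=f^n/\int f^n$. Lemma \ref{lem.pitman} with $x=0$ gives $M_n\leq\int|y|g(y)\,dy$. For the Laplace density $e^{-|x|}/2$, this equals $1/n$ and matches \eqref{eq.barankin}. In the other two cases, we first show that every likelihood function is a mixture of translates of $g$, that is,
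\begin{equation}\label{eq.mixture}
 \prod_{i=1}^nf(x_i-\theta)=\int g(y-\theta)\,Q(x,dy)\qquad\text{for all }\theta\in\Rb,
\end{equation}
with a non-negative kernel $Q$. We use Feynman's formula
\[
 \prod_{i=1}^nu_i^{-\beta}=E\Big[\Big(\sum_{i=1}^nw_iu_i\Big)^{-n\beta}\Big],\qquad u_1,\dots,u_n>0,
\]
where $(w_1,\dots,w_n)$ has the Dirichlet distribution with parameters $(\beta,\dots,\beta)$.

In the logistic case, take $\beta=2$ and $u_i=\cosh((x_i-\theta)/2)$. Then $\sum_iw_iu_i=c\cosh((y-\theta)/2)$, with $c>0$ and $y$ depending only on $w$ and $x$. This proves \eqref{eq.mixture}.

For the Student density with $\nu$ degrees of freedom, take $\beta=(\nu+1)/2$ and $u_i=\nu+(x_i-\theta)^2$. Then $\sum_iw_iu_i=\nu c^2+(y-\theta)^2$, with $y=\sum_iw_ix_i$ and $c^2=1+\sum_iw_i(x_i-y)^2/\nu$. The likelihood is thus a mixture of functions $g((y-\theta)/c)$ with $c\geq1$. Now $g$ is a rescaled Student density and hence self-decomposable \citep{Halgreen}. This means that, for every $c\geq1$, the density $g(\cdot/c)/c$ is the convolution of $g$ with a probability measure. That measure has characteristic function $\wh g(c\,\cdot)/\wh g$ and so depends weakly continuously on $c$. Again \eqref{eq.mixture} follows.

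Let $T$ be unbiased and define the signed Radon measure $Q_T(dy):=\int T(x)Q(x,dy)\,dx$. By \eqref{eq.mixture}, $\int g\,d|Q_T|\leq E_0|T|$ and $\int g(y-\theta)\,Q_T(dy)=\theta$. Hence $\chi(dy):=Q_T(dy)-y\,dy$ satisfies $\int g\,d|\chi|<\infty$ and $\int g(y-\theta)\,\chi(dy)=0$ for all $\theta$. It remains to show $\chi=0$, since then $E_0|T|\geq\int|y|g(y)\,dy$.

In the logistic case,
\[
 \frac{g(y-\theta)}{g(y)}=\cosh^{-2n}(\theta/2)\big(1-\tanh(\theta/2)\tanh(y/2)\big)^{-2n}.
\]
Expanding in powers of $\tanh(\theta/2)$ shows that all moments of $\tanh(y/2)$ under the finite measure $g\,d\chi$ vanish. By the Weierstrass theorem, $\chi=0$.

In the Student case, we argue as in \cite{Mattner}. As $g$ is a normal scale mixture, $\wh g$ is positive, and smooth away from zero. Every $\psi$ with $\wh\psi\in C_c^\infty(\Rb\setminus\{0\})$ is therefore the convolution of $g$ with a Schwartz function. Since $g(y-\theta)\lesssim(1+\theta^2)^{n\beta}g(y)$, Fubini's theorem gives $\int\psi\,d\chi=0$. The Fourier transform of the tempered measure $\chi$ is thus supported in $\{0\}$, and $\chi$ has a polynomial density. This polynomial is $g$-integrable, and convolution with $g$ preserves its leading coefficient. Hence it is zero.
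\end{proof}

\section{Further extensions}

Like locally best unbiased estimators for the variance, the estimators above are tuned to a single parameter. In the location model, the gain at this parameter is asymptotically free at every other fixed parameter. To see this, let $m=\lceil n/\log n\rceil$. Let $\Ec$ be the event that the proportion of negative values among the first $m$ observations is within $m^{-1/4}$ of $P_0(X_1<0)$. By Hoeffding's inequality, $P_0(\Ec^c)\leq2e^{-2\sqrt m}$, and $P_\theta(\Ec)\leq e^{-c_\theta m}$ for $\theta\neq0$, some $c_\theta>0$ and large $n$. If $S$ and $T$ are unbiased estimators based on the remaining observations, then $T^*:=T\mathbf 1(\Ec)+S\mathbf 1(\Ec^c)$ is unbiased by independence, and
\[
 \MAD_\theta(T^*)=P_\theta(\Ec)\MAD_\theta(T)+P_\theta(\Ec^c)\MAD_\theta(S).
\]
Let $S$ be any unbiased estimator with MAD of order $n^{-1/2}$, for instance an efficient one. The estimator $T$ from Lemma \ref{lem.pitman} satisfies $\MAD_\theta(T)\leq E_0|T|+2|\theta|$. If $\rho$ is $A$-Lipschitz, the estimator from Lemma \ref{lem.deconv}, computed from only $N=\lceil n/\log^2n\rceil$ observations, satisfies $E_\theta|T|\leq e^{AN|\theta|}E_0|T|$. In both cases, $T^*$ has the asymptotic MAD of $S$ at every $\theta\neq0$ and that of $T$ at $0$. This is an exactly unbiased version of Hodges' estimator. At the origin, $\sqrt n\MAD_0(T^*)$ can be made to converge to $\sqrt{2/(\pi J)}$ in the setting of Theorem \ref{thm.location}(i), and to zero for Huber errors and for stable errors with $\alpha<1/2$.

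These estimators put large weights on rare events. Their purpose is to show what a bias constraint can and cannot imply about the MAD, and we do not propose them for practical use. Several questions remain open. We have not determined the constants for Huber errors or for stable errors with $\alpha\leq1/2$. In particular, we do not know whether Theorem \ref{thm.unbiased}(iii) extends to $\alpha=1/2$. Models with unbounded scores or vector parameters are not covered by our lower bounds.

\begin{thebibliography}{99}

\bibitem[Barankin(1949)]{Barankin}
Barankin, E.W., 1949. Locally best unbiased estimates. Ann. Math. Statist. 20, 477--501.

\bibitem[Bercher(2013)]{Bercher}
Bercher, J.-F., 2013. On multidimensional generalized Cram\'er-Rao inequalities, uncertainty relations and characterizations of generalized $q$-Gaussian distributions. J. Phys. A 46, 095303.

\bibitem[Cox(1958)]{Cox}
Cox, D.R., 1958. Some problems connected with statistical inference. Ann. Math. Statist. 29, 357--372.

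\bibitem[Derumigny and Schmidt-Hieber(2023a)]{DSHa}
Derumigny, A., Schmidt-Hieber, J., 2023a. On lower bounds for the bias-variance trade-off. Ann. Statist. 51, 1510--1533.

\bibitem[Derumigny and Schmidt-Hieber(2023b)]{DSHb}
Derumigny, A., Schmidt-Hieber, J., 2023b. Lower bounds for the trade-off between bias and mean absolute deviation. arXiv:2303.11706.

\bibitem[Efron(1975)]{Efron}
Efron, B., 1975. Defining the curvature of a statistical problem (with applications to second order efficiency). Ann. Statist. 3, 1189--1242.

\bibitem[Efron and Hinkley(1978)]{EH}
Efron, B., Hinkley, D.V., 1978. Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. Biometrika 65, 457--487.

\bibitem[Fisher(1934)]{Fisher}
Fisher, R.A., 1934. Two new properties of mathematical likelihood. Proc. R. Soc. Lond. A 144, 285--307.

\bibitem[H\'ajek(1972)]{Hajek}
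H\'ajek, J., 1972. Local asymptotic minimax and admissibility in estimation. In: Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. I, 175--194.

\bibitem[Halgreen(1979)]{Halgreen}
Halgreen, C., 1979. Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. Z. Wahrsch. Verw. Gebiete 47, 13--17.

\bibitem[Mattner(1992)]{Mattner}
Mattner, L., 1992. Completeness of location families, translated moments, and uniqueness of charges. Probab. Theory Related Fields 92, 137--149.

\bibitem[Pfanzagl(1970)]{Pfanzagl}
Pfanzagl, J., 1970. On the asymptotic efficiency of median unbiased estimates. Ann. Math. Statist. 41, 1500--1509.

\bibitem[Pitman(1939)]{Pitman}
Pitman, E.J.G., 1939. The estimation of the location and scale parameters of a continuous population of any given form. Biometrika 30, 391--421.

\bibitem[Ransford(1995)]{Ransford}
Ransford, T., 1995. Potential Theory in the Complex Plane. Cambridge University Press.

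\bibitem[Stefanski and Carroll(1990)]{SC}
Stefanski, L.A., Carroll, R.J., 1990. Deconvoluting kernel density estimators. Statistics 21, 169--184.

\bibitem[Vajda(1973)]{Vajda}
Vajda, I., 1973. $\chi^\alpha$-divergence and generalized Fisher's information. In: Trans. Sixth Prague Conf. on Information Theory, Statistical Decision Functions, Random Processes, 873--886.

\bibitem[Zolotarev(1986)]{Zolotarev}
Zolotarev, V.M., 1986. One-dimensional Stable Distributions. American Mathematical Society.

\end{thebibliography}

\end{document}
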